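# How Closely Can a Zero-Confidence Attack Approach the Margin of a Linear Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-confidence attack can miss the margin for two reasons. It may fail to converge on the class it pursues, or it may pursue the wrong class. MarginAttack (Zhang et al., 2019) has a local guarantee against the first failure. We study how far the second can be avoided on linear classifiers with $C$ classes and $n$ features. The attack makes $Q$ queries to the value and gradient of the misclassification constraint, and may scan up to a tenth of the classes. Gradient norms differ by at most a known factor $\kappa$, which exceeds the approximation ratio sought. Our upper bounds carry a factor $\log\kappa$.

For every absolute norm, the achievable ratio is governed by how well a few inscribed ellipsoids approximate the unit ball. The lower bound uses $n^{O(\log Q)}$ classes. It matches the upper bound up to a factor $O(\sqrt{\log Q\log C})$ and a quasi-polynomial change in the budget. For every symmetric norm and $C\ge 22n$, choosing the class by a one-pixel search and an $\ell_2$ search is optimal within $O(\log Q)$. With polynomially many classes and queries, the best $\ell_p$ ratio is therefore $n^{(p-1)(2-p)/p^2+o(1)}$ for $p\le2$ and $n^{1/2-1/p+o(1)}$ for $p\ge2$. For $\ell_2$, a fixed ratio $\alpha>1$ costs $C^{1/\alpha^2}$ queries up to logarithmic factors, provided $n\ge\ln^3C$.

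## 1 Introduction

The margin of an input is the norm of the smallest perturbation that makes a classifier err on it. Computing it involves two tasks. The first is local: given a wrong class, move to the nearest point where that class wins. The second is global: decide which class to move towards.

The two tasks are understood to very different degrees. Zhang et al. (2019) address the first with MarginAttack, which alternates a restoration move and a projection move. Both moves use only the value and gradient of one constraint function, and the convergence theorem applies near a local optimum. The second task is left to *target scan*, which examines candidate classes one at a time. A full scan costs one gradient per class, and a partial scan has no guarantee. Zhang et al. also suggest that their framework extends to other norms, and they invite better choices of its parameters.

We ask how far any such improvement can go. To isolate the global task we take linear classifiers, on which one restoration move solves the local task exactly. The answer depends strongly on the norm. Under $\ell_2$, ratio 2 needs only about $C^{1/4}$ queries, and this exponent is optimal. Under a fixed $\ell_p$ norm with $p\notin\{1,2\}$, every polynomial budget leaves a ratio that is a power of $n$, already with $22n$ classes. Behind both facts is a general principle for norms that ignore the signs of the coordinates. When classes far outnumber queries, any successful attack implies that the unit ball is well approximated by a few ellipsoids, and then Gaussian noise in those ellipsoids is itself a successful attack.

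Section 2 discusses earlier work. Section 3 gives the model, our attack and the theorems. Section 4 evaluates the bounds for specific norms, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Works

Scanning classes goes back to DeepFool (Moosavi-Dezfooli et al., 2016) and is inherited by FAB (Croce & Hein, 2020) and SuperDeepFool (Abdollahpoorrostam et al., 2024). Singla & Feizi (2020) can certify global optimality for a given target class under curvature bounds. Głuch & Urbanke (2020) prove query lower bounds for black-box attacks, measured by adversarial risk. These works do not determine the cost of finding the closest class.

Geometrically, we seek the closest facet of a polyhedron given by an oracle. The closest earlier work is that of Brieden et al. (2001) on radii of general convex bodies. They show that polynomially many queries give ratio $\Theta(\sqrt{n/\log n})$ in the Euclidean case, and they also treat $\ell_p$ norms. Random probing and hiding a random facet are standard in that literature, and we use both. Bounding the number of facets changes the answer. In the polar setting, Bhattacharyya et al. (2023) approximate a $k$-vertex polytope within a $\delta$ fraction of its diameter from $\mathrm{poly}(n)\,k^{O(1/\delta^2)}$ random queries. Black & So (2026) recover $k$ points of a sphere exactly with $k\,2^{O(\min(k,n))}$ queries. We obtain the optimal sublinear exponent for the Euclidean radius, and bounds for all absolute norms.

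Several of our tools are borrowed. Cloning the samples that reach a rare event is the splitting method (Aldous & Vazirani, 1994; Au & Beck, 2001), which Webb et al. (2019) apply to robustness. The moment recursion in Thm. 1 adapts an argument of Janson et al. (2004). The maximum of two norms in Thm. 2 parallels the description of symmetric sequences in $L_p$ by Johnson et al. (1979).

## 3 The Limits of Margin Approximation

We write $d$ for the perturbation norm, $d^*$ for its dual, $\circ$ for the coordinatewise product, and $\bar\Phi$ for the standard Gaussian tail. A norm is *absolute* if it is invariant under sign changes of the coordinates. It is *symmetric* if it is also invariant under permutations. Throughout, $n,C\ge2$ and $Q\ge1$.

### 3.1 Problem Formulation

Place the input at the origin of $\mathbb R^n$, with no box constraint. Let $c_i(x)$ be the correct logit minus the $i$-th wrong logit, and let $c=\min_{1\le i<C}c_i$. The margin is
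$$\rho=\min\{d(x):c(x)\le0\}.$$
We make three assumptions.

1. *(Linear Logits)* $c_i(x)=g_i(1-\langle a_i,x\rangle)$ with $g_i>0$ and $a_i\neq0$. Hence $\rho=1/R$, where $R=\max_i d^*(a_i)$. We write $a^*$ for a maximizer.
2. *(Bounded Gradient Norm)* A known $\kappa\ge2$ satisfies $d^*(\nabla c_i)\le\kappa\,d^*(\nabla c_j)$ for all $i,j$.
3. *(Query Access)* An ordinary query at $x$ returns $c(x)$, the smallest index $i$ attaining it, and $\nabla c_i$. A scan query names an index $i$ and returns the affine function $c_i$. At most $C/10$ distinct classes are scanned.

Either query determines $a_i$, and we say that the attack has *seen* class $i$. Attacks may be adaptive and randomized, with unlimited computation. An attack has *ratio* $\alpha\ge1$ if, on every such classifier, with probability at least $2/3$ it outputs $x$ with $c(x)\le0$ and $d(x)\le\alpha\rho$.

For $w\in\mathbb R^n_+$, let $\|a\|_w^2=\sum_iw_ia_i^2$. This is the squared support function of the ellipsoid $\{\sqrt w\circ u:\|u\|_2\le1\}$. The ellipsoid lies in the unit ball of $d$ exactly when $w$ belongs to
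$$\mathbb W=\{w\in\mathbb R_+^n:\|a\|_w\le d^*(a)\text{ for all }a\}.$$
Our main quantity is
$$\Gamma_M=\min_{w^1,\dots,w^M\in\mathbb W}\ \max_{a\ne0}\ \frac{d^*(a)}{\max_j\|a\|_{w^j}}.$$
It is the smallest factor by which the convex hull of $M$ inscribed axis-parallel ellipsoids must be enlarged to contain the unit ball. For an absolute norm, $\Gamma_M\le\sqrt n$ by John's theorem (see Ball, 1997), because the John ellipsoid is unique and hence axis-parallel.

For a symmetric norm scaled so that $d(e_1)=1$, we also define
$$\sigma=\min_{a\ne0}\frac{d^*(a)}{\|a\|_2},\qquad \psi(a)=\max\{\|a\|_\infty,\ \sigma\|a\|_2\},\qquad \Gamma=\max_{a\ne0}\frac{d^*(a)}{\psi(a)}.$$
Here only the coordinate segments and the inscribed Euclidean ball are used.

### 3.2 The Attack Procedure

Our attacks use no scans. They try a geometric sequence of thresholds $s$, and for each one they look for a class with $d^*(a_i)\ge s$. At the end they output the closest point on the best hyperplane $\langle a_i,x\rangle=1$ seen. The search uses two moves.

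**Probe Move:** Query a Gaussian perturbation whose covariance is proportional to $\mathrm{diag}(w)$, for some $w\in\mathbb W$.

**Split Move:** If a probe is misclassified into a class that is not close enough, clone it and average each clone with fresh noise.

Alg. 1 combines them. Given $\gamma_0>1$, choose $\Delta$ so large that
$$J=\big\lceil 2/\bar\Phi(\sqrt\Delta/\gamma_0)\big\rceil\quad\text{satisfies}\quad Je^{-\Delta/2}\le\tfrac12. \tag{1}$$
This is possible because of the standard bounds
$$\frac{e^{-t^2/2}}{3(t+1)}\le\bar\Phi(t)\le e^{-t^2/2}\qquad(t\ge0). \tag{2}$$

> **Algorithm 1: Splitting Search**
>
> **Input:** a weight $w$, a threshold $s$, and a factor $\gamma\ge\gamma_0$.
>
> 1. Set $t_0=2\ln C$ and $N=\lceil6/\bar\Phi(\sqrt{t_0}/\gamma)\rceil$. Enqueue $N$ nodes $(Y,t_0)$ with independent $Y\sim\mathcal N(0,t_0I)$.
> 2. Dequeue a node $(Y,t)$ and query $x=\sqrt w\circ Y/(st)$.
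> 3. If the returned class has $\|a_i\|_w>s$, stop. Otherwise, if $c(x)\le0$, enqueue $J$ children $(Y+Z,t+\Delta)$ with independent $Z\sim\mathcal N(0,\Delta I)$.
> 4. Repeat from step 2 until the queue is empty or $N(1+16J)$ queries have been made.

### 3.3 How the Bounds Work

The obstacle to finding the closest class is that farther classes can mask it: a probe crosses its boundary, but another class is returned. Averaging with fresh noise makes a probe less likely to cross any boundary, and this probability decays faster for farther classes. The number of clones in Eq. (1) is chosen between the two decay rates. Lineages that depend on distant classes die out, while a lineage that follows the closest class can survive until nothing masks it.

For the lower bounds, we choose visible classes that mask a random hidden class at almost every query. When $\Gamma_M$ is large, there is a distribution of hidden classes that no inscribed ellipsoid detects. Visible classes can then reproduce its coordinatewise second moments, even after it is reweighted by products of a few coordinates. These constraints control the high moments of the hidden logit at every possible query.

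### 3.4 The Guarantees and Lower Bounds

All theorems assume conditions 1–3 of Section 3.1.

**Theorem 1 (Absolute norms).** *Let $d$ be absolute.*

*(a) For every $M\ge1$, some attack with $O(M\ln\kappa)$ queries has ratio $2\Gamma_M\sqrt{2\ln(72C)}$.*

*(b) Let $r\ge1$ be an integer, $C\ge27n^{r+1}$ and $M=n^{2r+3}$. Every $Q$-query attack with ratio $\alpha<\kappa$ satisfies*
$$\alpha\ \ge\ \frac{\Gamma_M}{\sqrt{8r}\,(12Q)^{1/(2r)}}. \tag{3}$$

**Theorem 2 (Symmetric norms).** *Let $d$ be symmetric.*

*(a) For fixed $\beta>1$, some attack with $O_\beta\big((n+C^{1/\beta^2})\ln^{3/2}C\,\ln\kappa\big)$ queries has ratio $\beta\Gamma$.*

*(b) If $C\ge22n$, every $Q$-query attack with ratio $\alpha<\kappa$ satisfies $\alpha\ge\Gamma/(8+\ln Q)$.*

**Theorem 3 (Euclidean norm).** *Let $d$ be the $\ell_2$ norm and fix $\alpha>1$.*

*(a) Some attack with $O_\alpha(C^{1/\alpha^2}\ln^{3/2}C\,\ln\kappa)$ queries has ratio $\alpha$.*

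*(b) If $\alpha<\kappa$ and $n\ge\ln^3C$, every attack with ratio $\alpha$ needs $\Omega(C^{1/\alpha^2}/\ln^5C)$ queries as $C\to\infty$.*

Some remarks are in order. First, the two halves of Thm. 1 match only after a change of budget. Taking $r=\lceil\ln 12Q\rceil$ makes the denominator in Eq. (3) of order $\sqrt{\ln 12Q}$, with $M=n^{O(\ln 12Q)}$. For a polynomial version, let $\kappa=n$ and $\theta<1$. Suppose that one polynomial budget gives ratio $n^\theta$ for every polynomial number of classes. For any $\delta>0$, a large constant $r$ then gives $\Gamma_M=O(n^{\theta+\delta})$ with $M$ polynomial. By part (a), Gaussian probing achieves the same up to a factor $n^{\delta+o(1)}$.

Second, the condition $\alpha<\kappa$ is necessary, since the class returned at the origin already gives ratio $\kappa$ (see Lem. 1.1).

Third, the lower bounds cover every choice of step sizes, projection coefficients and restarts in MarginAttack. They also cover any family of models that includes these linear classifiers. They survive, with $C/K$ in place of $C$, if each query reveals the $K$ highest wrong classes (see Lem. 1.2). They do not apply to an attack that reads all $C$ logits at every query, since $n+1$ such queries determine a linear classifier.

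Finally, absoluteness cannot be dropped from Thm. 1(b).

**Theorem 4.** *For all large cubes $n=m^3$, with $\kappa=n$, there are a norm on $\mathbb R^n$ and a budget $Q=\exp(\Theta(n^{1/15}))$ with the following property. For $r=\lceil\ln12Q\rceil$, $C=27n^{r+1}$ and $M=n^{2r+3}$, some $Q$-query attack has ratio $O(\ln^{3/2}n)$, while the right side of Eq. (3) is $\Omega(n^{1/30})$. This holds even if $\Gamma_M$ allows centered ellipsoids of any orientation.*

## 4 Examples

### 4.1 The $\ell_p$ Norms

Let $1/p+1/q=1$. If $p\ge2$, then $\sigma=1$, $\psi=\|\cdot\|_2$ and $\Gamma=n^{1/2-1/p}$. If $p=1$, then $\Gamma=1$.

If $1<p<2$, then $\sigma^{-2}=n^{1-2/q}$. For $\psi(a)\le1$ we have
$$\|a\|_q^q\le\|a\|_\infty^{q-2}\|a\|_2^2\le n^{1-2/q}.$$
A vector with $\lfloor n^{1-2/q}\rfloor$ ones and zeros elsewhere attains this within a factor 2. Hence $\Gamma=\Theta(n^{(p-1)(2-p)/p^2})$.

Table 1 lists the consequences of Thm. 2. The difficulty is not monotone in $p$: the exponent vanishes at $p=1$ and $p=2$, and has a local maximum at $p=4/3$.

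**Table 1.** Best ratio with a sufficiently large polynomial budget, up to a factor $O(\log n)$, for $22n\le C\le\mathrm{poly}(n)$ and $\kappa=n$.

| Norm | $\ell_1$ | $\ell_{4/3}$ | $\ell_{3/2}$ | $\ell_2$ | $\ell_4$ | $\ell_\infty$ |
|---|---|---|---|---|---|---|
| Ratio | $1$ | $n^{1/8}$ | $n^{1/9}$ | $1$ | $n^{1/4}$ | $n^{1/2}$ |

The exponents for $p\ge2$ can also be read off the classical example of a cube with one corner cut away.

### 4.2 Group Norms

Divide $n=m^2$ features into $m$ groups of size $m$. If $d$ is the sum of the groups' $\ell_2$ norms, then $\Gamma_m=1$. Thm. 1(a) gives ratio $O(\sqrt{\ln C})$ with $O(m\ln\kappa)$ queries.

Now let $d$ be the $\ell_2$ norm of the groups' $\ell_1$ norms. Then $w\in\mathbb W$ exactly when each group has total weight at most 1, and uniform weights give $\Gamma_1\le\sqrt m$. Let $b$ have a single 1 at a random position in each group, so that $d^*(b)=\sqrt m$. For $w\in\mathbb W$, the quantity $\|b\|_w^2$ is a sum of independent $[0,1]$ variables with total mean at most 1. Thus $\mathbb E\exp\|b\|_w^2\le e^{e-1}$, and a union bound gives $\Gamma_M\ge\sqrt{m/(2+\ln M)}$. By Thm. 1 with $r=\lceil\ln 12Q\rceil$, exchanging the two norms raises the ratio to $n^{1/4}$, up to logarithmic factors in $n$, $Q$ and $C$.

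## 5 Conclusion

We have measured how well the closest class can be found from the information that MarginAttack's moves use. On linear classifiers, the $\ell_2$ margin can be approximated within any fixed factor above 1 using polynomially fewer queries than a full target scan. For other absolute norms, success depends on approximating the unit ball by ellipsoids, and for $\ell_\infty$ no polynomial budget improves the exponent $1/2$. It remains open to match the bounds of Thm. 1 at equal budgets, and to find the quantity that replaces $\Gamma_M$ for general norms.

# Appendix

## A Proving Thm. 1

We begin with two lemmas that hold for every norm and are used in the later sections too.

**Lemma 1.1.** *Let $\gamma\ge1$ and $0<\theta\le1$. Suppose that for each $s>0$ there is a $q$-query test which, whenever $R\ge\gamma s$, sees a class with $d^*(a_i)\ge s$ with probability at least $2/3$. Then some attack with $1+q(1+\lfloor\log_{1+\theta}\kappa\rfloor)$ queries has ratio $(1+\theta)\gamma$.*

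*Proof.* Query the origin. The returned class $j$ has the smallest $g_j$. Put $R_0=d^*(a_j)$. Since $d^*(a_i)=d^*(\nabla c_i)/g_i$, assumption 2 gives $R_0\le R\le\kappa R_0$.

Run the test for every $s=R_0(1+\theta)^k\le\kappa R_0$ with integer $k\ge0$. If $R<\gamma R_0$, class $j$ suffices. Otherwise, the largest such $s$ with $\gamma s\le R$ exceeds $R/((1+\theta)\gamma)$, and its test succeeds with probability at least $2/3$.

For the best class $a$ seen, output $x$ with $\langle a,x\rangle=1$ and $d(x)=1/d^*(a)$. This point has $c(x)\le0$. ∎

**Lemma 1.2.** *Let $\mathbb A$ be a finite set of vectors of dual norm 1 such that $h(x)=\max_{a\in\mathbb A}\langle a,x\rangle$ is nonnegative. Let $b$ be a random vector with $d^*(b)=\lambda$ and*
$$\Pr[\langle b,x\rangle>h(x)]\le\frac1{6Q}\quad\text{for every }x.$$
*If $C\ge2|\mathbb A|+2$, no $Q$-query attack has ratio $\alpha<\min\{\lambda,\kappa\}$.*

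*Proof.* Shrinking $b$ preserves the probability bound, so assume $\alpha<\lambda\le\kappa$. Set every $g_i=1$. The *reference* classifier lists $\mathbb A$ first and fills the remaining indices with copies of its first element. There are at least $C/2$ fillers. The *planted* classifier replaces a uniformly random filler by $b$. Both satisfy assumptions 1 and 2, and the planted margin is $1/\lambda$.

Fix the attack's random bits and run it on the reference classifier. This fixes its queries and its output $\hat x$. With probability at least
$$1-\frac{Q+1}{6Q}-\frac{C/10}{C/2}\ \ge\ \frac7{15},$$
the planted index is not scanned, and $\langle b,x\rangle\le h(x)$ at every query point and at $\hat x$.

In that event the run on the planted classifier is identical, and $c(\hat x)=1-h(\hat x)$. If $c(\hat x)\le0$, then $d(\hat x)\ge h(\hat x)\ge1>\alpha/\lambda$. So the attack fails. Its average success probability is at most $8/15$, and therefore it is below $2/3$ on some planted classifier. ∎

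If queries reveal the $K$ highest wrong classes, with ties broken by index, list each element of $\mathbb A$ a total of $K$ times. No filler index is then revealed while $\langle b,x\rangle\le h(x)$, and the same proof applies.

For the rest of this section $d$ is absolute. Then $d^*$ is absolute too, and it is monotone in the absolute values of the coordinates. Rescaling coordinates changes neither $\Gamma_M$ nor the attack problem. We may therefore assume $d^*(e_i)=1$ for all $i$, so that $\|a\|_\infty\le d^*(a)\le\|a\|_1$.

**Lemma 1.3.** *Let $M=n^{2r+3}$, $\eta=n^{-2r-1}$ and $0<\gamma<\Gamma_M$. There is a random $b\in[0,1]^n$ with $\frac12\le d^*(b)\le1$ such that*
$$\Pr[\|b\|_w\ge1/\gamma]\le\eta\quad\text{for every }w\in\mathbb W.$$

*Proof.* Let $\mathbb S$ be the set of $b\in[0,1]^n$ with $\frac12\le d^*(b)\le1$ whose coordinates are multiples of $1/(2n)$. Then $|\mathbb S|\le(2n+1)^n$. If $d^*(a)=1$, rounding each $|a_i|$ down gives a point of $\mathbb S$, because the rounding error has $\ell_1$ norm at most $1/2$.

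Say that $w$ *covers* $b$ if $\|b\|_w\ge1/\gamma$. While some $w\in\mathbb W$ covers more than an $\eta$ fraction of the remaining points of $\mathbb S$, remove the points it covers. Since
$$(2n+1)^ne^{-\eta M}=(2n+1)^ne^{-n^2}<1,$$
this process makes at most $M$ steps.

If it exhausted $\mathbb S$, then by the rounding above every $a$ with $d^*(a)=1$ would satisfy $\|a\|_w\ge1/\gamma$ for one of the chosen weights. That would give $\Gamma_M\le\gamma$. So some points remain, and we take $b$ uniform among them. ∎

**Lemma 1.4.** *Let $z\in\mathbb R_+^n$ satisfy $\langle w,z\rangle\le1$ for all $w\in\mathbb W$. There is a set $\mathbb A_z=-\mathbb A_z$ of at most $6n^2$ vectors of dual norm 1 such that*
$$\langle x\circ x,z\rangle\le\max_{a\in\mathbb A_z}\langle a,x\rangle^2\quad\text{for every }x.$$

*Proof.* Let $\mathbb Y=\mathrm{conv}\{a\circ a:d^*(a)=1\}$, which is compact. Suppose $z$ lay outside the closed convex set $\mathbb Y-\mathbb R^n_+$. A strictly separating vector $w$ would be nonnegative and nonzero. We could scale it so that $\max_{y\in\mathbb Y}\langle w,y\rangle=1<\langle w,z\rangle$. Then $w\in\mathbb W$, a contradiction.

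So $z\le y$ coordinatewise for some $y\in\mathbb Y$. By Carathéodory's theorem, $y$ is a convex combination of at most $n+1$ points $a^l\circ a^l$ with $d^*(a^l)=1$.

Take a Hadamard matrix whose order is the power of two in $[n,2n)$, and keep its first $n$ columns. Let $\mathbb H$ consist of the resulting rows and their negatives. The columns are orthogonal, so the average of $\langle\zeta\circ a^l,x\rangle^2$ over these sign vectors $\zeta$ equals $\langle x\circ x,a^l\circ a^l\rangle$. Hence the vectors $\zeta\circ a^l$ with $\zeta\in\mathbb H$ have the required property. There are at most $4n(n+1)\le6n^2$ of them. ∎

We can now prove the theorem.

*Proof of Thm. 1(a).* Let $w^1,\dots,w^M$ attain $\Gamma_M$, and put $T=\sqrt{2\ln(72C)}$. Given $s$, make 12 independent probes $x=\sqrt{w^j}\circ G/(sT)$ for each $j$, where $G\sim\mathcal N(0,I)$.

If $R\ge\Gamma_MTs$, some $j$ has $\|a^*\|_{w^j}\ge Ts$. Consider its 12 probes. Each has $\langle a^*,x\rangle\ge1$ with probability at least $\bar\Phi(1)>0.15$, so all of them miss with probability below $1/6$. The probability that one of them has $\langle a_i,x\rangle\ge1$ for a class with $d^*(a_i)<s$ is at most $12Ce^{-T^2/2}=1/6$.

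Outside these two events, some probe is misclassified and the class returned there has $d^*(a_i)\ge s$. Apply Lem. 1.1 with $\theta=1$. ∎

*Proof of Thm. 1(b).* Suppose Eq. (3) fails. Choose $\gamma<\Gamma_M\le\sqrt n$ such that
$$\lambda:=\frac{\gamma}{\sqrt{8r}\,(12Q)^{1/(2r)}}>\alpha.$$
Take $b$ and $\eta$ from Lem. 1.3, and let $v=b\circ b$.

**The visible classes.** For a tuple $I=(i_1,\dots,i_j)\in[n]^j$ with $0\le j<r$, write $v_I=v_{i_1}\cdots v_{i_j}\in[0,1]$ and $m_I=\mathbb Ev_I$. Call $I$ *heavy* if $m_I\ge\tau:=\eta\gamma^2$. Note that $\tau\le n^{-2r}$. For heavy $I$, define
$$z_I=\frac{\gamma^2}{2}\cdot\frac{\mathbb E[v_I\,v]}{m_I}.$$
For $w\in\mathbb W$ we always have $\langle w,v\rangle\le1$, and $\langle w,v\rangle<\gamma^{-2}$ except with probability $\eta$. Therefore
$$\langle w,z_I\rangle\le\frac{\gamma^2}2\Big(\gamma^{-2}+\frac\eta{m_I}\Big)\le1,$$
and Lem. 1.4 applies to $z_I$.

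Let $\mathbb A$ consist of the vectors $\pm e_i$ and all the sets $\mathbb A_{z_I}$. There are at most $2n^{r-1}$ tuples, so $|\mathbb A|\le2n+12n^{r+1}\le13n^{r+1}$. Hence $C\ge2|\mathbb A|+2$.

**The moments.** Fix $x$ with $h(x)=1$. Then $\|x\|_\infty\le1$, and $\langle x\circ x,z_I\rangle\le1$ for every heavy $I$. Put $\omega=\frac{\gamma^2}2\,x\circ x$ and $X=\langle\omega,v\rangle$. Then $X\le\sum_i\omega_i\le n^2/2$.

If $I$ is heavy, $\mathbb E[v_IX]=m_I\langle x\circ x,z_I\rangle\le m_I$. Otherwise $\mathbb E[v_IX]\le\tau n^2/2$. Write $\omega_I=\omega_{i_1}\cdots\omega_{i_j}$ and expand $X^j=\sum_{I\in[n]^j}\omega_Iv_I$. For $0\le j<r$ this gives
$$\mathbb EX^{j+1}=\sum_{I\in[n]^j}\omega_I\,\mathbb E[v_IX]\ \le\ \mathbb EX^j+\tau\,(n^2/2)^{j+1}.$$
Summing over $j$, we obtain $\mathbb EX^r\le1+\tau n^{2r}\le2$.

**The hidden class.** Let $\tilde b=\lambda\,\varepsilon\circ b/d^*(b)$, where $\varepsilon$ is an independent uniform sign vector. Khintchine's inequality states that
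$$\mathbb E\langle\varepsilon,y\rangle^{2r}\le(2r-1)!!\,\|y\|_2^{2r}\le r^r\|y\|_2^{2r}.$$
Since $d^*(b)\ge1/2$, it follows that
$$\Pr[\langle\tilde b,x\rangle>1]\le(2\lambda)^{2r}r^r\Big(\frac2{\gamma^2}\Big)^r\mathbb EX^r\le2\Big(\frac{8r\lambda^2}{\gamma^2}\Big)^r=\frac1{6Q}.$$
Here $h$ is a norm, so by homogeneity the hypothesis of Lem. 1.2 holds for every $x$. That lemma contradicts the existence of the attack. ∎

## B Proving Thm. 2

**Lemma 2.1.** *Alg. 1 makes $O_{\gamma_0}(C^{1/\gamma^2}\sqrt{\ln C})$ queries. If some class has $\|a_i\|_w\ge\gamma s$, then with probability at least $2/3$ it sees a class with $\|a_i\|_w>s$.*

*Proof.* The query count follows from Eq. (2). Put $\bar a_i=\sqrt w\circ a_i/s$. At a node $(Y,t)$ we have $c_i(x)\le0$ exactly when $\langle\bar a_i,Y\rangle\ge t$. Call class $i$ *short* if $\|\bar a_i\|_2\le1$. Fix a class $\bar a$ with $\|\bar a\|_2\ge\gamma$.

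Sample in advance the entire infinite forest, with $N$ roots and $J$ children per node. Call a node *masked* if some short class has $\langle\bar a_i,Y\rangle\ge t$. A node of generation $j$ is masked with probability at most $Ce^{-(t_0+j\Delta)/2}=e^{-j\Delta/2}$. By Eq. (1), the expected number of masked nodes is at most $2N$. So with probability at least $7/8$ there are at most $16N$ of them. The algorithm enqueues children only at masked nodes. In this event, therefore, the query limit never cuts the search short.

Call a root *good* if $\langle\bar a,Y\rangle\ge t_0$. This has probability at least $6/N$. Call a child *good* if its parent is good and its increment satisfies $\langle\bar a,Z\rangle\ge\Delta$. The latter has probability $p\ge2/J$.

The good descendants of a good root form a Galton–Watson process. Its offspring generating function at $1/2$ is $(1-p/2)^J\le e^{-1}<1/2$, so it dies out with probability at most $1/2$. Hence an infinite path of good nodes exists with probability at least $1-e^{-3}$.

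Both events hold with probability at least $7/8-e^{-3}>2/3$. In that case take the first unmasked node on the good path. Its ancestors are all masked and hence misclassified, so it is queried unless the algorithm has already succeeded. It is good, so $c(x)\le0$ there. It is unmasked, so the class returned is not short. ∎

*Proof of Thm. 2(a).* Let $\theta=\min\{1,\,1/\ln C,\,\sqrt\beta-1\}$, $\gamma=\beta/(1+\theta)$ and $\gamma_0=\sqrt\beta$. Then $\gamma\ge\gamma_0$ and $C^{1/\gamma^2}\le e^3C^{1/\beta^2}$.

Given $s$, query the $2n$ points $\pm e_k/s$, and run Alg. 1 with $w=(\sigma^2,\dots,\sigma^2)\in\mathbb W$. Suppose $R\ge\gamma\Gamma s$, so that $\psi(a^*)\ge\gamma s$. If $\|a^*\|_\infty\ge s$, one of the coordinate queries is misclassified, and the class returned has $d^*(a_i)\ge\|a_i\|_\infty\ge s$. Otherwise $\|a^*\|_w\ge\gamma s$, and Lem. 2.1 applies. Lem. 1.1 completes the proof. ∎

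The lower bound uses two published facts.

- *(Batson et al., 2012.)* If finitely many vectors in $\mathbb R^n$ have $\sum aa^T$ equal to a positive multiple of $I$, there are weights $\mu_a\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum\mu_aaa^T\preceq9I$.
- *(Joag-Dev & Proschan, 1983.)* If $(Y_1,\dots,Y_n)$ is a uniform permutation of fixed numbers, and the functions $f_i$ are nonnegative and nondecreasing, then $\mathbb E\prod_i f_i(Y_i)\le\prod_i\mathbb Ef_i(Y_i)$.

*Proof of Thm. 2(b).* Choose $a^0$ with $d^*(a^0)=1$ and $\|a^0\|_2=1/\sigma$. Apply the first fact to its orbit under signed permutations. Taking traces gives $\sum\mu_a\le9n\sigma^2$.

Let $\mathbb A$ consist of the selected vectors, their negatives, and the vectors $\pm e_i$. Then $|\mathbb A|\le10n$. Moreover, $h(x)=1$ implies
$$\|x\|_\infty\le1,\qquad\|x\|_2^2\le9n\sigma^2.$$

Choose $b^0$ with $\psi(b^0)=1$ and $d^*(b^0)=\Gamma$, and let $b$ be a uniformly random signed permutation of it. The terms of $S=\sum_ib_i^2x_i^2$ lie in $[0,1]$, and $\mathbb ES=\|b^0\|_2^2\|x\|_2^2/n\le9$.

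First average over the signs. Then use the second fact and the inequality $e^{y/2}\le1+(\sqrt e-1)y$ on $[0,1]$. This gives
$$\mathbb Ee^{\langle b,x\rangle}\le\mathbb Ee^{S/2}\le e^{9(\sqrt e-1)}\le e^6.$$
For $t=8+\ln Q$ we get $\Pr[\langle b,x\rangle>t]\le e^{-2}/Q\le1/(6Q)$. Apply Lem. 1.2 to $b/t$, whose dual norm is $\Gamma/t$. ∎

## C Proving Thm. 3

**Lemma 3.1.** *Let $k$ be large, $L=\ln k$ and $m=\lceil L^3\rceil$. There are $k$ unit vectors in $\mathbb R^m$ whose support function satisfies $h(x)\ge u\|x\|_2/\sqrt m$, where $u>0$ and $u^2\ge2L-10\ln L-O(1)$.*

*Proof.* Draw $G_1,\dots,G_k\sim\mathcal N(0,I_m)$ independently. By Gaussian concentration, with probability at least $1-1/k$ they all have norm at most
$$D=\sqrt m+2\sqrt L\le\sqrt m\,(1+2/L).$$

Let $t=\sqrt{2L-10\ln L}$. Eq. (2) gives $k\bar\Phi(t)\ge L^4$ for large $k$. So a fixed unit vector $x$ has $\max_j\langle G_j,x\rangle<t$ with probability at most $e^{-L^4}$. The sphere has a $(1/m)$-net of size at most $(3m)^m=e^{O(L^3\ln L)}$.

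Hence some outcome satisfies the norm bound and has $\max_j\langle G_j,x\rangle\ge t$ on the whole net. On the whole sphere this maximum is then at least $t-D/m$. The vectors $G_j/\|G_j\|_2$ give $u=(t-D/m)/(1+2/L)$, and $u^2\ge t^2-O(1)$. ∎

*Proof of Thm. 3.* For (a), take $\theta$, $\gamma$ and $\gamma_0$ as in the proof of Thm. 2(a), with $\beta=\alpha$. Combine Lem. 2.1 for $w=(1,\dots,1)$ with Lem. 1.1.

For (b), let $k=\lfloor C/2\rfloor-1$, and place the vectors of Lem. 3.1 in the first $m\le n$ coordinates. Let $\vartheta$ be uniform on the unit sphere of that subspace. Put $\lambda=\alpha(1+1/L)$ and $b=\lambda\vartheta$.

For a unit vector $x\in\mathbb R^m$ and $y\ge0$, the cap bound states that $\Pr[\langle\vartheta,x\rangle\ge y]\le e^{-my^2/2}$ (Ball, 1997). Thus for every $x\in\mathbb R^n$,
$$\Pr[\langle b,x\rangle>h(x)]\le e^{-u^2/(2\lambda^2)}=O\big(L^5k^{-1/\lambda^2}\big)=O\big(L^5k^{-1/\alpha^2}\big).$$
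The last step uses $\lambda^{-2}\ge\alpha^{-2}(1-2/L)$. By Lem. 1.2, an attack with ratio $\alpha$ must make $1/(6Q)$ smaller than this bound. ∎

## D Proving Thm. 4

Let $\xi=G_1\otimes G_2\otimes G_3\in\mathbb R^{n}$, where the $G_i$ are independent standard Gaussian vectors in $\mathbb R^m$. Write $f_a=\langle a,\xi\rangle$, so that $\|f_a\|_{L_2}=\|a\|_2$. Hypercontractivity (Nelson, 1973) gives
$$\|f_a\|_{L_{p'}}\le\Big(\frac{p'-1}{p-1}\Big)^{3/2}\|f_a\|_{L_p}\qquad(1<p\le p'). \tag{4}$$

*Proof of Thm. 4.* Put $\ell=\lceil m^{1/5}\rceil$, $q=8\cdot27^\ell$ and $Q=1+q(1+\lfloor\log_2n\rfloor)$. These determine $r=\Theta(\ell)$, $C$ and $M$. Let $P=\ln(6Cq)=\Theta(\ell\ln m)$, and define the norm by $d^*(a)=\|f_a\|_{L_P}$.

**The attack.** Given $s$, make $q$ independent probes $x=\xi/(es)$. By Markov's inequality, a class with $d^*(a_i)<s$ has $\langle a_i,x\rangle\ge1$ with probability at most $e^{-P}$. The total over all classes and probes is at most $1/6$.

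Suppose $R\ge2e(2P/\ell)^{3/2}s$, and write $f=f_{a^*}$. Eq. (4) gives $\|f\|_{L_\ell}\ge2es$ and $\|f\|_{L_{2\ell}}\le3^{3/2}\|f\|_{L_\ell}$. By symmetry and the Paley–Zygmund inequality applied to $|f|^\ell$,
$$\Pr[f\ge es]\ge\tfrac12(1-2^{-\ell})^2\,27^{-\ell}\ge\tfrac14\,27^{-\ell}.$$
So all probes miss with probability at most $e^{-2}<1/6$. Lem. 1.1 with $\theta=1$ gives a $Q$-query attack with ratio $O((P/\ell)^{3/2})=O(\ln^{3/2}n)$.

**The ellipsoids.** Let $H\le d^*$ be the support function of a centered ellipsoid, so that $H^2$ is a quadratic form. Let $b=\vartheta_1\otimes\vartheta_2\otimes\vartheta_3$, with independent uniform unit vectors $\vartheta_i\in\mathbb R^m$. Then $\mathbb Ebb^T=I/n$. For $G\sim\mathcal N(0,I_n)$ independent of $\xi$, Jensen's inequality gives
$$\mathbb EH(b)^2=\frac{\mathbb EH(G)^2}n\le\frac{\big(\mathbb E|\langle G,\xi\rangle|^P\big)^{2/P}}n\le\frac{P(m+P)^3}{m^3}=O(P).$$

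By Eq. (4), $H(b)$ is $P^{3/2}$-Lipschitz in each $\vartheta_i$. Concentration on the sphere, applied to one factor at a time, gives
$$\Pr[H(b)>\mathbb EH(b)+1]\le O(1)\,e^{-\Omega(m/P^3)}.$$
This is $o(1/M)$, because $\ln M=O(P)$ and $P^4=o(m)$.

Hence for any $M$ inscribed ellipsoids, some $b$ of this form has $H(b)=O(\sqrt P)$ for all of them. On the other hand, $f_b$ is a product of three independent standard Gaussians, so $d^*(b)=\Theta(P^{3/2})$. Thus $\Gamma_M=\Omega(P)$, and the right side of Eq. (3) is $\Omega(P/\sqrt\ell)=\Omega(n^{1/30})$. ∎
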